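\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\cpt}{\mathfrak f}
\newcommand{\risk}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\Glim}{\mathfrak G}
\newcommand{\Geq}{G_{\triangle}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\softmax}{softmax}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{\Alph{lemma}}
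\renewcommand{\theproposition}{\Alph{proposition}}

\title{Feature Overcollapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the feature collapse model of Laurent, von Brecht and Bresson, synonyms share one representation and distinct concepts sit at the vertices of a regular simplex. We ask whether making the sentences longer, which makes the classes easier to separate, can damage these features. It can, even with infinite data. For $K$ random classes and a fixed weight decay, the simplex breaks when the sentence length reaches order $K\log^2K$. Well beyond this length, every minimizer of the risk places all word embeddings exactly on one line. LayerNorm postpones the breakdown to order $K^2\log^2K$, after which it can merge different concepts. We identify the limit law of the features across both transitions, for weight decays ranging down to the max-margin regime. Classification remains perfect throughout.
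\end{abstract}

\section{Introduction}

We expect two things from good features. They should identify entities that play the same role, and they should keep apart entities that do not. Laurent, von Brecht and Bresson \cite{LBB} study a task in which both requirements have an exact meaning. Words are grouped into $q$ concepts, and each of $K$ classes is a sequence of $L$ concepts. They prove that two small networks, one with LayerNorm and one without, meet both requirements in the strongest sense. All the words of a concept receive one vector, and the $q$ vectors form a regular simplex.

The experiments of \cite{LBB} draw the classes at random, while its theorems place a symmetry assumption on them. A short count (proposition \ref{prop:count}) shows that this assumption holds only when \emph{all} $q^L$ sequences of concepts are classes. So it is not clear what the networks do on a random task, nor how the answer depends on $L$. One might guess that long sentences help, since the classes then become well separated and the concepts are used more and more evenly. We find the opposite. Provided that the network fits the task and that the sentences are not very short, the following holds as $K\to\infty$:
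\begin{enumerate}
\item[(i)] Synonyms receive identical representations. This half of feature collapse needs no symmetry.
\item[(ii)] Without normalization, the concepts approach a regular simplex if and only if $L\ll K\kappa^2$. Here $\kappa$ is an explicit quantity that ranges from about $\log K$ to $K$ as the weight decay decreases. If $L\gg K\kappa^2$ then the embedding matrix has rank exactly one. With three concepts and $L\sim tK\kappa^2$, it has rank one with probability tending to $e^{-1/t}$.
\item[(iii)] With LayerNorm and at least four concepts, the threshold moves to $K^2\kappa^2$. Far beyond it the representations span fewer than $\sqrt{2q}$ dimensions, and four concepts merge into two pairs. Three concepts, the number used in the experiments of \cite{LBB}, are immune.
\end{enumerate}
We call the loss of dimensions in (ii) and (iii) \emph{overcollapse}. It is invisible at the output, where every sentence is classified correctly and all margins are asymptotically equal.

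\subsection{Related works}

The data model goes back to \cite{LBB0}, and the networks and risks are those of \cite{LBB}. We know of no earlier description of the minimizers on random tasks. The regular simplex first appeared, for the last layer, in the work on neural collapse \cite{PHD}. It is known to be deformed by imbalanced classes \cite{FHLS,TKVB}, to the point that minority classes can merge \cite{FHLS}, and to lose its optimality to low-rank solutions in deep models \cite{SML}. The geometry of embeddings under next-token prediction is studied in \cite{ZBVT,ZPT}. In our setting the classes are exactly balanced, the concepts are exchangeable, the network has two layers and the embedding dimension is ample. The asymmetry that breaks the simplex is a fluctuation that tends to zero.

Several of our tools are standard. Convex formulations of linear networks with shared weights appear in \cite{ZLW,PE,JRG}. In particular, Pilanci and Ergen \cite{PE} observe that optimal filters are top eigenvectors of a matrix built from the dual solution. Convexity of the optimal risk in the kernel underlies kernel learning \cite{Lan}, and the entropic dual of logistic regression is classical \cite{JH}. That multiclass problems simplify on nearly orthogonal data is a theme of \cite{WMT}. Our rank bound for LayerNorm has the form of Pataki's \cite{Pat}, and we prove it by the dimension count used in \cite{BVB}. The main new step is an expansion of the dual solution, uniform in the weight decay, that is accurate enough to weigh the force restoring the simplex against the fluctuations of the task.

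\subsection{Limitations}

We describe global minimizers of the true risk, with $q$ fixed and $K\to\infty$. We give no rates of convergence, report no experiments, and say nothing about the time gradient descent needs to reach these minimizers. For the network without LayerNorm we only treat uniform word frequencies. Finally, assumption \ref{ass} excludes very short sentences, such as those in the experiments of \cite{LBB}. This last restriction only affects the side of the transition where the simplex survives.

\section{A tale of long sentences}\label{sec:tale}

We first recall the model of \cite{LBB}, writing $q$ for its number $n_c$ of concepts. The vocabulary has $n_w=qs_c$ words, and $(\alpha,\beta)\in[q]\times[s_c]$ denotes word $\beta$ of concept $\alpha$. Class $k\in[K]$ is given by a latent variable $\bz_k=[z_{k,1},\dots,z_{k,L}]\in[q]^L$. A sentence $\bx\sim\mathcal D_{\bz_k}$ has words $x_\ell=(z_{k,\ell},\beta_\ell)$, where the $\beta_\ell$ are drawn independently with probabilities $\mu_\beta>0$.

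The matrix $W$ holds an embedding $\bw_{(\alpha,\beta)}\in\real^d$ for each word, and $U$ holds a vector $\bu_{k,\ell}\in\real^d$ for each class and position. The two networks give class $k$ the scores
\[
h_{W,U}(\bx)_k=\sum_{\ell=1}^L\ip{\bu_{k,\ell},\bw_{x_\ell}}\qquad\text{and}\qquad h^*_{W,U}(\bx)_k=\sum_{\ell=1}^L\ip{\bu_{k,\ell},\varphi(\bw_{x_\ell})}.
\]
The LayerNorm $\varphi$ subtracts the mean of a nonconstant vector and rescales the result to length $\sqrt d$. With the cross entropy $\ell(y,k)=\log\sum_je^{y_j}-y_k$ and a weight decay $\lambda>0$, the true risks are
\begin{align*}
\risk(W,U)&=\frac1K\sum_{k=1}^K\E_{\bx\sim\mathcal D_{\bz_k}}\big[\ell(h_{W,U}(\bx),k)\big]+\frac\lambda2\big(\|W\|_F^2+\|U\|_F^2\big),\\
\risk^*(W,U)&=\frac1K\sum_{k=1}^K\E_{\bx\sim\mathcal D_{\bz_k}}\big[\ell(h^*_{W,U}(\bx),k)\big]+\frac\lambda2\|U\|_F^2.
\end{align*}
As in theorems 1 and 3 of \cite{LBB}, we take $\mu_\beta=1/s_c$ for $h$ and allow any positive $\mu_\beta$ for $h^*$. We assume $d\ge q+1$ throughout.

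The rest of this section is an informal account of what happens when the $\bz_k$ are uniformly random. Suppose concept $\alpha$ is represented by a vector $\cpt_\alpha$, and let $G$ be the Gram matrix of these vectors. Fix their overall scale, and suppose that they are centered. In a long sentence, \emph{any} such choice makes the $K$ classes nearly orthogonal, even one that puts all the $\cpt_\alpha$ on a line. So the leading part of the risk does not depend on $G$, and the shape of the features is decided by corrections. Up to a positive factor, these are
\begin{equation}\label{heur}
\underbrace{\frac{\kappa K}{q^2L}\,\|G\|_F^2}_{\text{interference}}\;-\;\underbrace{\sqrt{\frac K{qL}}\,\sum_\alpha g_\alpha\|\cpt_\alpha\|^2}_{\text{frequency}}\;-\;\underbrace{\frac{\sqrt2}{q\sqrt L}\,\sum_{\alpha,\alpha'}X_{\alpha\alpha'}\ip{\cpt_\alpha,\cpt_{\alpha'}}}_{\text{co-occurrence}},
\end{equation}
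where $g$ and $X$ are approximately Gaussian and of order one. The first term is the cost of accidental overlaps between classes, and the simplex minimizes it. It decays like $1/L$. The other two terms are accidents of the draw, but they only decay like $1/\sqrt L$, so they eventually win.

\subsection{The unnormalized case}

Take the concepts \emph{vegetable}, \emph{dairy} and \emph{meat}. By chance one of them, say \emph{dairy}, occurs slightly more often in the latent variables, and $g$ records this excess. The network $h$ gains by spending more of its norm on \emph{dairy}. This gain is comparable to the cost of interference when $L\approx K\kappa^2$. At that point the triangle becomes visibly irregular, and for longer sentences it is flat.

\subsection{The normalized case}

LayerNorm fixes every $\|\cpt_\alpha\|$, so the frequency term of \eqref{heur} becomes a constant. The co-occurrence term remains, and it is smaller by a factor $\sqrt K$. It records how often each pair of concepts has to be told apart at a position, and it takes over when $L\approx K^2\kappa^2$. Three unit vectors that sum to zero must form an equilateral triangle, so with three concepts nothing can move. Add a fourth concept, \emph{fruit}, and the tetrahedron is free to fold. It folds completely. For example, \emph{dairy} and \emph{meat} end up with one representation, and \emph{vegetable} and \emph{fruit} with the opposite one.

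\section{Theory}

We now state the results. All proofs are in the appendix, and none of them relies on \eqref{heur}.

\paragraph{Notation.} Let $\Pi_n=I_n-\frac1n\ones\ones^T$, and let $\ip{\cdot,\cdot}$ denote the Frobenius inner product on matrices. We write $\mathbb S_0$ for the space of symmetric $q\times q$ matrices $S$ with $S\ones=0$. Let $g$ be a standard Gaussian vector of the subspace $\ones^\perp\subset\real^q$, and let $X$ be a standard Gaussian element of $\mathbb S_0$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

\paragraph{Concept geometry.} The following matrix records the shape of the features.

\begin{definition}[Concept Gram Matrix]\label{def:G}
Synonyms \emph{collapse} if the representation $\bw_{(\alpha,\beta)}$ for $h$, or $\varphi(\bw_{(\alpha,\beta)})$ for $h^*$, does not depend on $\beta$. If these $q$ vectors are not all zero, rescale them by a common positive factor into $\cpt_1,\dots,\cpt_q$ with $\sum_\alpha\|\cpt_\alpha\|^2=q$. The \emph{concept Gram matrix} is $G_{\alpha\alpha'}=\ip{\cpt_\alpha,\cpt_{\alpha'}}$.
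\end{definition}

The type-I and type-II configurations of \cite{LBB} have $G=\Geq:=\frac q{q-1}\Pi_q$, which is the regular simplex.

\paragraph{The margin.} If the correct class beats every other class by a margin $m>0$, then each wrong class receives probability $\eps(m)/K$, where
\[
\eps(m):=\frac K{e^m+K-1}.\qquad\text{We also set}\qquad\theta(m):=\frac m{\eps(m)}.
\]
The parameters $\lambda$, $n_w$ and $d$ enter our results only through the number $m$ defined by
\begin{equation}\label{defm}
\eps(m)=\lambda\sqrt{n_wK/L}\quad\text{for }h,\qquad\qquad\theta(m)=\frac{dL}{\lambda K}\quad\text{for }h^*.
\end{equation}
The quantity $\kappa$ of the introduction is
\[
\kappa:=\frac{mK}{m+K},
\]
which lies between $\frac12\min(m,K)$ and $\min(m,K)$.

\paragraph{Limit configurations.} To each network we attach a rescaled length, a convex set and a random matrix:
\begin{align*}
\text{for }h:&\qquad t_{K,L}=\frac L{K\kappa^2},&\cS&=\{S\succeq0:\tr S=q\},&\Xi&=\frac{q^{3/2}}2\diag(g);\\
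\text{for }h^*:&\qquad t_{K,L}=\frac L{K^2\kappa^2},&\cS&=\{S\succeq0:S_{\alpha\alpha}=1\text{ for all }\alpha\},&\Xi&=\frac q{\sqrt2}\,X.
\end{align*}
In both cases $\cS_0:=\cS\cap\mathbb S_0$ consists of the admissible Gram matrices of centered vectors.

\begin{definition}[Limit Configuration]
For $0\le t<\infty$, let $\Glim_t$ be the point of $\cS_0$ closest to $\sqrt t\,\Xi$ in Frobenius norm. Let $\Glim_\infty$ be the maximizer of $\ip{\Xi,S}$ over $S\in\cS_0$.
\end{definition}

This maximizer is almost surely unique (lemma \ref{lem:gauss}). Note that $\Glim_0=\Geq$.

\subsection{Proving overcollapse}

Our first result is deterministic. It shows that synonyms collapse on essentially every task.

\begin{theorem}[Collapse of Synonyms]\label{thm:syn}
Suppose that for each concept there is a position at which some, but not all, of $\bz_1,\dots,\bz_K$ contain it. Then $\risk$ and $\risk^*$ attain their minima, and synonyms collapse at every minimizer.
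\end{theorem}

For the other results we consider a sequence of random tasks.

\begin{assumption}[Random Tasks]\label{ass}
The number $q\ge3$ is fixed, $K\to\infty$, and $\bz_1,\dots,\bz_K$ are independent and uniform in $[q]^L$. The other parameters may vary with $K$, subject to
\begin{enumerate}
\item[\rm(a)] $m$ exists and $\eps(m)\le\eps_0$ for some fixed $\eps_0<1$;
\item[\rm(b)] $L/(\kappa\log K)^2\to\infty$.
\end{enumerate}
\end{assumption}

Condition (a) says that the weight decay is small enough for the correct class to receive a probability bounded away from zero. There is no lower bound on $\lambda$. Condition (b) is automatic when $t_{K,L}$ is bounded away from zero. From now on $(W,U)$ is an arbitrary choice of global minimizer for each task.

\begin{theorem}[Limit Law]\label{thm:limit}
Consider either network. Suppose that assumption \ref{ass} holds and that $t_{K,L}\to t\in[0,\infty]$. Then $G$ is defined w.h.p., and
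\[
G\longrightarrow\Glim_t\qquad\text{in distribution.}
\]
Moreover, whatever the value of $t$, the following hold w.h.p.:
\begin{enumerate}
\item[\rm i)] Every sentence is classified correctly, and its margin over every other class is $m(1+o(1))$, uniformly.
\item[\rm ii)] There is $c>0$ such that $\frac1{KL}\sum_{k,\ell}\|c\,\bu_{k,\ell}-\cpt_{z_{k,\ell}}\|^2=o(1)$.
\end{enumerate}
\end{theorem}

The case $t=0$ extends the type-I and type-II collapse of \cite{LBB}, in asymptotic form, from the complete task to random ones. The next two theorems describe what replaces it when $t>0$. Their statements about rank concern the minimizer itself, and not only its limit.

\begin{theorem}[Overcollapse of $h$]\label{thm:h}
Consider $h$ under assumption \ref{ass}. Then $G\to\Geq$ in probability if and only if $L/(K\kappa^2)\to0$. If $L/(K\kappa^2)\to t\in[0,\infty]$, then $\rank W\to\rank\Glim_t$ in distribution. Furthermore:
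\begin{enumerate}
\item[\rm i)] If $t=\infty$, then w.h.p.\ $\rank W=1$. The concept that occurs most often in the latent variables lies on one side of the origin, and all the others lie on the opposite side.
\item[\rm ii)] If $q=3$ and $0<t<\infty$, then $\mathbb P(\rank W=1)\to e^{-1/t}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Overcollapse of $h^*$]\label{thm:hstar}
Consider $h^*$ under assumption \ref{ass}. If $q=3$, then $G\to\Geq$ in probability. If $q\ge4$, this happens if and only if $L/(K^2\kappa^2)\to0$. If $L/(K^2\kappa^2)\to t$, then:
\begin{enumerate}
\item[\rm i)] If $t=\infty$, then w.h.p.\ the rank $r$ of the word representations satisfies $r(r+1)/2\le q$.
\item[\rm ii)] If $t=\infty$ and $q=4$, then $G$ converges in distribution to $\sigma\sigma^T$, where $\sigma$ is a uniformly random permutation of $(1,1,-1,-1)$.
\item[\rm iii)] If $t>0$ and $q$ is even, then with positive probability $\Glim_t=\sigma\sigma^T$ for a vector $\sigma\in\{\pm1\}^q$. The whole vocabulary then has only two representations in the limit.
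\end{enumerate}
\end{theorem}

Since $\kappa<K$, no weight decay allowed by (a) can save the simplex once $L\gg K^3$ for $h$, or $L\gg K^4$ for $h^*$ with $q\ge4$. These are the exact thresholds in the max-margin regime $m\gg K$. When the weight decay is fixed, the transitions come much earlier.

\begin{corollary}[Fixed Weight Decay]\label{cor}
Fix $q\ge3$, $\lambda$, $n_w$ and $d$. Draw the latent variables independently and uniformly, and let $K\to\infty$.
\begin{enumerate}
\item[\rm i)] If $\limsup L/K<\lambda^2n_w$, then w.h.p.\ the only minimizer of $\risk$ is zero.
\item[\rm ii)] If $\liminf L/K>\lambda^2n_w$ and $L/(K\log^2K)\to t\in[0,\infty]$, then theorems \ref{thm:limit} and \ref{thm:h} apply to $h$ with this $t$.
\item[\rm iii)] If $L/(K\log K)\to\infty$ and $L/(4K^2\log^2K)\to t\in[0,\infty]$, then theorems \ref{thm:limit} and \ref{thm:hstar} apply to $h^*$ with this $t$.
\end{enumerate}
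\end{corollary}

So at a fixed weight decay, $h$ learns the simplex only in a window of lengths whose two ends differ by a factor of order $\log^2K$. Below the window it learns nothing, and far above it learns a line.

\begin{thebibliography}{99}\small
\bibitem{LBB} T. Laurent, J. H. von Brecht and X. Bresson. Feature collapse. arXiv:2305.16162, 2023.
\bibitem{LBB0} T. Laurent, J. H. von Brecht and X. Bresson. Long-tailed learning requires feature learning. arXiv:2205.14553, 2022.
\bibitem{PHD} V. Papyan, X. Y. Han and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
\bibitem{FHLS} C. Fang, H. He, Q. Long and W. J. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. \emph{PNAS}, 2021.
\bibitem{TKVB} C. Thrampoulidis, G. R. Kini, V. Vakilian and T. Behnia. Imbalance trouble: revisiting neural-collapse geometry. \emph{NeurIPS}, 2022.
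\bibitem{SML} P. S\'uken\'ik, M. Mondelli and C. Lampert. Neural collapse versus low-rank bias: is deep neural collapse really optimal? \emph{NeurIPS}, 2024.
\bibitem{ZBVT} Y. Zhao, T. Behnia, V. Vakilian and C. Thrampoulidis. Implicit geometry of next-token prediction: from language sparsity patterns to model representations. arXiv:2408.15417, 2024.
\bibitem{ZPT} Y. Zhao, I. Papadimitriou and C. Thrampoulidis. Structure before collapse: transient semantic geometry in next-token prediction. arXiv:2606.26749, 2026.
\bibitem{ZLW} Y. Zhang, P. Liang and M. J. Wainwright. Convexified convolutional neural networks. arXiv:1609.01000, 2016.
\bibitem{PE} M. Pilanci and T. Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. arXiv:2002.10553, 2020.
\bibitem{JRG} M. Jagadeesan, I. Razenshteyn and S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. arXiv:2102.12238, 2021.
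\bibitem{Lan} G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. I. Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR}, 2004.
\bibitem{JH} T. Jaakkola and D. Haussler. Probabilistic kernel regression models. \emph{AISTATS}, 1999.
\bibitem{WMT} K. Wang, V. Muthukumar and C. Thrampoulidis. Benign overfitting in multiclass classification: all roads lead to interpolation. \emph{NeurIPS}, 2021.
\bibitem{Pat} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 1998.
\bibitem{BVB} N. Boumal, V. Voroninski and A. S. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. \emph{NeurIPS}, 2016.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Section \ref{sec:prelim} examines the symmetry assumption of \cite{LBB} and eliminates the last layer by duality. Section \ref{sec:syn} proves theorem \ref{thm:syn} and reduces both risks to convex functions of a $q\times q$ matrix. The two main estimates come next: a deterministic one for nearly orthogonal classes in section \ref{sec:det}, and a probabilistic one for random tasks in section \ref{sec:prob}. Section \ref{sec:limit} combines them to prove theorem \ref{thm:limit}. Section \ref{sec:over} proves theorems \ref{thm:h} and \ref{thm:hstar}, and section \ref{sec:cor} proves corollary \ref{cor}.

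\section{Preliminaries and notations}\label{sec:prelim}

We write $\|A\|_\infty$ for the largest absolute entry of a matrix. For a $K\times K$ matrix $A$, we let $\bar A_k=\frac1{K-1}\sum_{j:j\ne k}A_{kj}$. A matrix is \emph{stochastic} if its rows are probability vectors. We then set $H(P)=-\sum_{k,j}P_{kj}\log P_{kj}$. The softmax acts on rows. For a symmetric $q\times q$ matrix $S$, define the $K\times K$ matrix
\[
\cK(S)_{kj}:=\frac1L\sum_{\ell=1}^LS_{z_{k,\ell},\,z_{j,\ell}}.
\]
If $S$ is the Gram matrix of $f_1,\dots,f_q$, then $L\,\cK(S)$ is the Gram matrix of the concatenations $(f_{z_{k,1}},\dots,f_{z_{k,L}})$. In particular $S\succeq0$ implies $\cK(S)\succeq0$.

\subsection{The symmetry assumption}

Assumption 1 of \cite{LBB} concerns all $k\in[K]$, $r,\ell\in[L]$ and $\alpha\in[q]$. It requires the number of $j$ with $z_{j,\ell}=\alpha$ and with $\bz_j$ at Hamming distance $r$ from $\bz_k$ to be
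\[
\frac K{q^L}\binom{L-1}r(q-1)^r\quad\text{if }z_{k,\ell}=\alpha,\qquad\qquad\frac K{q^L}\binom{L-1}{r-1}(q-1)^{r-1}\quad\text{otherwise.}
\]
Theorems 1 and 3 of \cite{LBB} also require distinct latent variables.

\begin{proposition}\label{prop:count}
If $\bz_1,\dots,\bz_K$ are distinct and satisfy this assumption, then $K=q^L$.
\end{proposition}
\begin{proof}
Summing over $\alpha$ shows that $Kq^{-L}\binom Lr(q-1)^r$ latent variables lie at distance $r$ from $\bz_k$. Summing over $r\in[L]$ gives $K-1=Kq^{-L}(q^L-1)$, so $K=q^L$.
\end{proof}

A remark in \cite{LBB} notes that the shape of the minimizers, though not their scale, already follows from three consequences of the assumption. These are also exact identities. One of them asks each concept to occur exactly $K/q$ times at each position, which fails w.h.p.\ on a random task.

\subsection{The dual of the last layer}

For a positive semidefinite $K\times K$ matrix $\Gamma$, define
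\begin{equation}\label{Psi}
\Psi(\Gamma):=\max_{P\text{ stochastic}}\Big[H(P)-\frac12\ip{\Gamma,(I-P)(I-P)^T}\Big].
\end{equation}
The objective is continuous and strictly concave on a compact set. So the maximizer is unique and depends continuously on $\Gamma$.

\begin{lemma}\label{lem:dual}
Let $\Gamma=\Phi\Phi^T$, and for a matrix $V$ let $Y=\Phi V$ have rows $Y_k\in\real^K$. Then
\[
\min_V\Big[\sum_k\ell(Y_k,k)+\frac12\|V\|_F^2\Big]=\Psi(\Gamma).
\]
The maximizer in \eqref{Psi} is the only solution of $P=\softmax(\Gamma(I-P))$. The minimizer is $V=\Phi^T(I-P)$, and its scores are $Y=\Gamma(I-P)$.
\end{lemma}
\begin{proof}
For any $V$ and any stochastic $P$,
\[
\sum_k\ell(Y_k,k)+\frac12\|V\|_F^2\ \ge\ H(P)-\ip{V,\Phi^T(I-P)}+\frac12\|V\|_F^2\ \ge\ H(P)-\frac12\|\Phi^T(I-P)\|_F^2.
\]
The first inequality is Gibbs' variational principle, and it is an equality exactly when $P=\softmax(Y)$. The second is an equality exactly when $V=\Phi^T(I-P)$. Together, these two equations say that $V$ is a critical point of the strongly convex left side. Hence they have a solution, and every solution is optimal for both problems.
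\end{proof}

\section{Proof of theorem \ref{thm:syn}}\label{sec:syn}

\paragraph{The network $h$.} Let $f_\alpha=s_c^{-1}\sum_\beta\bw_{(\alpha,\beta)}$, and let $S$ be the Gram matrix of the $f_\alpha$. The scores are linear in the embeddings and $\ell$ is convex. So, by Jensen's inequality, replacing each $\bw_{(\alpha,\beta)}$ by $f_\alpha$ does not increase the expected loss. It strictly decreases $\|W\|_F^2$ unless synonyms already collapse. The risk is continuous and coercive, so minimizers exist, and synonyms collapse at all of them.

When synonyms collapse, lemma \ref{lem:dual} with $V=\sqrt{\lambda K}\,U^T$ gives
\begin{equation}\label{redh}
K\min_U\risk(W,U)=\Psi\Big(\frac L{\lambda K}\cK(S)\Big)+\frac{\lambda Kn_w}{2q}\tr S.
\end{equation}
Since $d\ge q$, every $S\succeq0$ arises in this way.

\paragraph{The network $h^*$.} Let $\theta=dL/(\lambda K)$. The range of $\varphi/\sqrt d$ is the unit sphere of a space of dimension $d-1\ge q$. So every $S'\in\cS$ is the Gram matrix of a collapsed configuration, and for that configuration $K\min_U\risk^*=\Psi(\theta\cK(S'))$.

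Now take any $(W,U)$. Let $f_\alpha=\sum_\beta\mu_\beta\varphi(\bw_{(\alpha,\beta)})/\sqrt d$ have Gram matrix $S$, and set $S'=S+\diag(1-\|f_\alpha\|^2)\in\cS$. Let $P$ be the maximizer for $\Psi(\theta\cK(S'))$, and let $\chi_{\alpha,\ell}\in\{0,1\}^K$ be the indicator of $\{k:z_{k,\ell}=\alpha\}$. We apply Jensen's inequality and then use $P$ as a competitor in \eqref{Psi}:
\[
K\risk^*(W,U)\ge\Psi(\theta\cK(S))\ge\Psi(\theta\cK(S'))+\frac\theta{2L}\sum_{\alpha,\ell}\big(1-\|f_\alpha\|^2\big)\,\big\|\chi_{\alpha,\ell}-P^T\chi_{\alpha,\ell}\big\|^2.
\]
The last sum is nonnegative. Therefore the minimum is attained, and
\begin{equation}\label{redhstar}
K\min\risk^*=\min_{S'\in\cS}\Psi(\theta\cK(S')).
\end{equation}
At a minimizer the sum must vanish. For each $\alpha$, the hypothesis provides an $\ell$ for which $\chi_{\alpha,\ell}$ is nonzero and has a zero entry. Since $P$ is a softmax, all entries of $P^T\chi_{\alpha,\ell}$ are positive, so $P^T\chi_{\alpha,\ell}\ne\chi_{\alpha,\ell}$. Hence $\|f_\alpha\|=1$. An average of unit vectors with positive weights has unit length only if the vectors coincide. \qed

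\section{Nearly orthogonal classes}\label{sec:det}

In this section $K\ge2$ and $m>0$ are arbitrary, $\eps=\eps(m)$, $\theta=\theta(m)$ and $1/\kappa=1/m+1/K$. We write $\Pi=\Pi_K$ and
\[
P_0:=I-\eps\Pi=\softmax(m\Pi).
\]
Since $\theta(I-P_0)=m\Pi$, lemma \ref{lem:dual} shows that $P_0$ is the maximizer for $\Gamma=\theta I$. Thus
\begin{equation}\label{Psi0}
\Psi(\theta I)=H(P_0)-\frac{m\eps}2(K-1).
\end{equation}
The next lemma perturbs this solution. It only asks the perturbation to be small entrywise, and its constants do not depend on $m$.

\begin{lemma}\label{lem:pert}
Let $E$ be symmetric, with $I+E\succeq0$, $\|E\|_\infty\le\delta$ and $\kappa\delta\le1/30$. Write the maximizer for $\Psi(\theta(I+E))$ as $P=P_0+\eps B$, and set
\[
A:=(\Pi-B)(\Pi-B)^T,\qquad\rho:=\delta+\kappa^2\delta^2.
\]
Then the following hold, with absolute implied constants.
\begin{enumerate}
\item[\rm(i)] Each column of $B$ has $\ell_1$ norm at most $24\kappa\delta$, and the scores satisfy $\|Y-m\Pi\|_\infty\le9m\delta$.
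\item[\rm(ii)] $\Psi(\theta(I+E))\le\Psi(\theta I)+5m\eps K\delta$.
\item[\rm(iii)] We have $\ones^TA\ones=O(K\rho)$ and $A_{kk}=\Pi_{kk}+O(\rho)$. For $j\ne k$,
\[
A_{kj}=\Pi_{kj}-\frac\kappa K\big(2E_{kj}-\bar E_k-\bar E_j\big)+O(\rho/K).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The rows of $B$ sum to zero, and $I-P=\eps(\Pi-B)$. By lemma \ref{lem:dual},
\[
Y=m(\Pi-B+T)\qquad\text{where}\quad T:=E(\Pi-B).
\]
Comparing $P=\softmax(Y)$ with $P_0=\softmax(m\Pi)$, we find numbers $\nu_k$ such that
\begin{equation}\label{fix}
\frac1m\log\frac{P_{kj}}{(P_0)_{kj}}+B_{kj}=T_{kj}+\nu_k\qquad\text{for all }k,j.
\end{equation}
Both terms on the left have the sign of $B_{kj}$. Each row of $B$ has a nonnegative entry and a nonpositive entry, so $|\nu_k|\le\|T\|_\infty$. The left side of \eqref{fix} is therefore at most $2\|T\|_\infty$ in absolute value. For $j\ne k$, put $x_{kj}=KB_{kj}$. The left side then equals $\frac1m\log(1+x_{kj})+\frac1Kx_{kj}$.

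Suppose for the moment that $\max|x_{kj}|\le1/2$. Then $|B_{kk}|\le1/2$, and the columns of $\Pi-B$ have $\ell_1$ norm at most $3$. So $\|T\|_\infty\le3\delta$. Since $|\log(1+x)|\ge|x|/2$ for $|x|\le1/2$, equation \eqref{fix} gives
\begin{equation}\label{apriori}
\max_{j\ne k}|x_{kj}|\le12\kappa\delta\le\frac25\qquad\text{and}\qquad\|B\|_\infty\le6\delta.
\end{equation}
The same reasoning applies to $sE$ for every $s\in[0,1]$. As a function of $s$, the quantity $\max|x_{kj}|$ is continuous, vanishes at $s=0$, and avoids the interval $(2/5,1/2]$. So it never exceeds $2/5$, and the bounds above hold unconditionally. Because rows sum to zero, we also have $|B_{kk}|\le12\kappa\delta$. This proves (i).

For (ii), note that $|\ip{E,A}|\le\delta\sum_j\|(\Pi-B)e_j\|_1^2\le9K\delta$. Hence
\[
\Psi(\theta(I+E))=\Big[H(P)-\frac{m\eps}2\tr A\Big]-\frac{m\eps}2\ip{E,A}\le\Psi(\theta I)+5m\eps K\delta.
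\]

For (iii), part (i) gives $\|EB\|_\infty\le24\kappa\delta^2$. Multiply \eqref{fix} by $\kappa$, and use $\log(1+x)=x+O(x^2)$ and $\kappa\le m$. This yields
\[
x_{kj}=\kappa E_{kj}+c_k+O(\kappa^2\delta^2)\qquad(j\ne k)
\]
for some numbers $c_k$. The average of the left side over $j\ne k$ is $-\frac K{K-1}B_{kk}$, which is $O(\delta)$ by \eqref{apriori}. Subtracting the averaged equation, we get
\[
B_{kj}=\frac\kappa K(E_{kj}-\bar E_k)+O(\rho/K)\qquad(j\ne k).
\]
Since $B\Pi=B$, we have $A=\Pi-B-B^T+BB^T$. The bounds $|B_{kj}|\le12\kappa\delta/K$ and $|B_{kk}|\le12\kappa\delta$ show that $BB^T$ has entries $O(\kappa^2\delta^2/K)$ off the diagonal and $O(\kappa^2\delta^2)$ on it. Together with $|B_{kk}|\le6\delta$, this gives the formulas for the entries of $A$. Finally, $\ones^TA\ones=\|B^T\ones\|^2\le K(24\kappa\delta)^2$.
\end{proof}

\section{Fluctuations of a random task}\label{sec:prob}

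In this section the latent variables are independent and uniform, $q$ is fixed, and $K,L\to\infty$. The symbols $O_P$ and $o_P$ have their usual meaning of bounds in probability. Let $p=\ones/q\in\real^q$, and for a symmetric matrix $S$ set
\[
\gamma(S):=p^TSp,\qquad N(S):=\cK(S)-\E\,\cK(S).
\]
Here $S$ is held fixed in the expectation, so that $N$ is a random linear map. If $\tr S=q$, then
\begin{equation}\label{decomp}
\cK(S)=I+\gamma(S)(\ones\ones^T-I)+N(S).
\end{equation}

\begin{lemma}\label{lem:noise}
There is a constant $C_0=C_0(q)$ such that w.h.p.
\begin{equation}\label{good}
\|N(S)\|_\infty\le\delta_0:=C_0\sqrt{\frac{\log K}L}\qquad\text{for all }S\in\cS.
\end{equation}
Moreover, the following hold uniformly over symmetric $S,S'$ of norm at most one. Sums over $j\ne k$ run over ordered pairs.
\begin{enumerate}
\item[\rm(i)] $\sum_k|N(S)_{kk}|+\frac1K\sum_{j\ne k}|N(S)_{kj}|=O_P(K/\sqrt L)$.
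\item[\rm(ii)] $\sum_{j\ne k}N(S)_{kj}N(S')_{kj}=\frac{K^2}L\big(q^{-2}\ip{S,S'}-\gamma(S)\gamma(S')+o_P(1)\big)$.
\item[\rm(iii)] $\sum_k\overline{N(S)}_k^{\,2}=O_P(K/L)$. Over $S\in\mathbb S_0$ this improves to $O_P(1/L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $N$ is linear on a space of fixed dimension. So it suffices to treat fixed $S,S'$ taken from a basis of the symmetric matrices, or of $\mathbb S_0$. Each entry of $N(S)$ is an average of $L$ independent, bounded, centered variables. Hoeffding's inequality and a union bound give \eqref{good}. The second and fourth moments of an entry are $O(1/L)$ and $O(1/L^2)$, which gives (i) and the first claim of (iii).

In (ii), each term has mean $L^{-1}(q^{-2}\ip{S,S'}-\gamma(S)\gamma(S'))$ and variance $O(L^{-2})$. Terms with disjoint pairs of indices are independent. So the sum has variance $O(K^3/L^2)$, and Chebyshev's inequality applies.

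Finally, suppose $S\ones=0$. Conditionally on $\bz_k$, the entries $N(S)_{kj}$ with $j\ne k$ are independent and centered. Their average therefore has second moment $O(1/(KL))$.
\end{proof}

We next identify the Gaussian terms. Let $y_\ell=K^{-1/2}\sum_k(e_{z_{k,\ell}}-p)\in\real^q$, and set
\[
\hat g:=\sqrt{\frac qL}\sum_{\ell=1}^Ly_\ell,\qquad\hat X:=-\frac q{\sqrt{2L}}\sum_{\ell=1}^L\Big(y_\ell y_\ell^T-\frac1q\Pi_q\Big).
\]
Thus $\hat g_\alpha$ is the centered and rescaled number of occurrences of concept $\alpha$ in the latent variables.

\begin{lemma}\label{lem:clt}
We have $\hat g\to g$ and $\hat X\to X$ in distribution. For every symmetric $S$,
\begin{equation}\label{linear}
\ip{N(S),\Pi_K}=\sqrt{\frac K{qL}}\Big(\ip{S,\diag\hat g}-2p^TS\hat g\Big)+\frac{\sqrt2}{q\sqrt L}\ip{S,\hat X}.
\end{equation}
\end{lemma}
\begin{proof}
The vector of concept counts at position $\ell$ is $n_\ell=Kp+\sqrt Ky_\ell$, and
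\[
\ip{\cK(S),\Pi_K}=\frac1L\sum_\ell\Big(\ip{S,\diag n_\ell}-\frac1Kn_\ell^TSn_\ell\Big).
\]
The $y_\ell$ are i.i.d., centered, and have covariance $\Pi_q/q$. Expanding and subtracting the mean gives \eqref{linear}.

As $K\to\infty$, each moment of $y_\ell$ converges to the corresponding moment of $\mathcal N(0,\Pi_q/q)$. In particular ${\rm Var}(y_\ell^TSy_\ell)\to2\|S\|_F^2/q^2$ for $S\in\mathbb S_0$. Since $\hat g\in\ones^\perp$ and $\hat X\in\mathbb S_0$, both limits follow from Lyapunov's central limit theorem and the Cram\'er--Wold device.
\end{proof}

\section{Proof of theorem \ref{thm:limit}}\label{sec:limit}

Assumption \ref{ass} is now in force. By (a) we have $m\ge\log K-O(1)$, so $\kappa\ge\frac12\log K-O(1)$. Together with (b), this gives
\begin{equation}\label{small}
\delta_0\to0,\qquad\kappa\delta_0\to0,\qquad\delta_0+\kappa^2\delta_0^2=o(\kappa/\sqrt L).
\end{equation}
The hypothesis of theorem \ref{thm:syn} holds w.h.p., already at the first position. We work on the \emph{good event} where both this hypothesis and \eqref{good} hold, and we take $K$ large.

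\subsection{Determining the scale}

\begin{lemma}\label{lem:scale}
On the good event, $G$ is defined and minimizes $S\mapsto\Psi(\theta(\hat m)\cK(S))$ over $\cS$, for some $\hat m=m(1+o(1))$.
\end{lemma}
\begin{proof}
For $h^*$ this is \eqref{redhstar}, with $\hat m=m$. For $h$, write the Gram matrix of the unscaled embeddings as $\frac{\lambda K}L\tau\theta\,G$, with $\theta=\theta(m)$, $\tau\ge0$ and $G\in\cS$. (If $W=0$, take $\tau=0$ and any $G$.) By \eqref{redh} and \eqref{defm}, the pair $(\tau,G)$ minimizes
\[
J(\tau,G):=\Psi(\tau\theta\cK(G))+\frac{Km\eps}2\,\tau.
\]
Since $\gamma(\Geq)=0$, lemma \ref{lem:pert}(ii) applies with $E=N(\Geq)$. With \eqref{Psi0}, it gives
\[
J(\tau,G)\le J(1,\Geq)\le H(P_0)+o(Km\eps).
\]

For a lower bound, fix $b$ with $0<|b|\le1-\eps_0$, and use the stochastic matrix $P=P_0+b\eps\Pi_K$ in \eqref{Psi}. The entrywise logarithm of $P_0$ is $mI$ plus a constant. So $H(P)=H(P_0)-mb\eps(K-1)-\Delta$, where
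\[
\Delta=\sum_{k,j}P_{kj}\log\frac{P_{kj}}{(P_0)_{kj}}\le\sum_{k,j}\frac{(P-P_0)_{kj}^2}{(P_0)_{kj}}\le\frac{Kb^2\eps}{1-\eps_0}=o(Km\eps).
\]
Also $I-P=(1-b)\eps\Pi_K$, and $\ip{\cK(G),\Pi_K}\le\tr\cK(G)\le K(1+\delta_0)$. Therefore
\[
J(\tau,G)\ge H(P_0)+\frac{Km\eps}2\Big(-2b-o(1)+\tau\big[1-(1-b)^2(1+\delta_0)\big]\Big).
\]
The two bounds give $\tau\,(2b-b^2+o(1))\le2b+o(1)$. For $b>0$ this reads $\tau\le\frac2{2-b}+o(1)$, and for $b<0$ it reads $\tau\ge\frac2{2-b}-o(1)$. Since $b$ is arbitrarily small, $\tau\to1$.

Define $\hat m$ by $\theta(\hat m)=\tau\theta(m)$. The function $\theta(m)/m$ is increasing, so $\hat m/m$ lies between $1$ and $\tau$.
\end{proof}

We write $\hat\eps,\hat\theta,\hat\kappa$ for the quantities attached to $\hat m$. Note that $\hat\kappa/\kappa\to1$.

\begin{lemma}\label{lem:center}
On the good event $0\le\gamma(G)\le24\delta_0$. Consequently $Gp\to0$, and $E:=\cK(G)-I$ satisfies $\|E\|_\infty\le25\delta_0$.
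\end{lemma}
\begin{proof}
By \eqref{decomp} and \eqref{good} we have $\ip{E,\Pi_K}\le-(K-1)\gamma(G)+2K\delta_0$. Use the competitor $I-\hat\eps\Pi_K$ in \eqref{Psi}, then the minimality of $G$, and then lemma \ref{lem:pert}(ii):
\[
\Psi(\hat\theta I)-\frac{\hat m\hat\eps}2\ip{E,\Pi_K}\le\Psi(\hat\theta\cK(G))\le\Psi(\hat\theta\cK(\Geq))\le\Psi(\hat\theta I)+5\hat m\hat\eps K\delta_0.
\]
So $(K-1)\gamma(G)\le12K\delta_0$. The other claims follow from $\|Gp\|^2\le q\,\gamma(G)$ and \eqref{decomp}.
\end{proof}

\begin{proof}[Proof of statements {\rm i)} and {\rm ii)} of theorem \ref{thm:limit}]
Lemma \ref{lem:pert} now applies at the minimizer, with margin $\hat m$ and $\delta=25\delta_0$. All sentences of class $k$ have the scores $Y_k$. By lemma \ref{lem:pert}(i), $Y_{kk}-Y_{kj}=\hat m(1+O(\delta_0))$ for $j\ne k$. This is statement i).

By lemma \ref{lem:dual}, there is $c>0$ such that
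\[
c\,\bu_{j,\ell}=\sum_k(\Pi_K-B)_{kj}\,\cpt_{z_{k,\ell}}=\cpt_{z_{j,\ell}}-\frac1K\sum_k\cpt_{z_{k,\ell}}+O(\kappa\delta_0).
\]
The squared norm of the middle term, averaged over $\ell$, is $K^{-2}\ones^T\cK(G)\ones\le1/K+25\delta_0$. This gives statement ii).
\end{proof}

\subsection{The first order condition}

Let $\hat\Xi$ be defined like $\Xi$, with $\hat g$ and $\hat X$ in place of $g$ and $X$. The next proposition is the rigorous form of \eqref{heur}.

\begin{proposition}\label{prop:foc}
On the good event, $G$ maximizes $S\mapsto\ip{S,\,C-\Omega\,\hat p\hat p^T}$ over $\cS$, where
\[
C=\frac{\sqrt{t_{K,L}}\;\hat\Xi-G}{1+\sqrt{t_{K,L}}}+o_P(1)
\]
is symmetric, and where $\Omega\to\infty$ and $\Omega\|\hat p-p\|^2\to0$ in probability.
\end{proposition}
\begin{proof}
Let $A$ be the matrix of lemma \ref{lem:pert} at the minimizer. The maximizer in \eqref{Psi} is unique. So by Danskin's theorem, the derivative of $\Psi(\hat\theta\cK(\cdot))$ at $G$ in the direction $S-G$ is $-\frac{\hat m\hat\eps}2\ip{\cK(S-G),A}$. Hence $G$ maximizes $\ip{\cK(S),A}$ over $\cS$. By \eqref{decomp},
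\begin{equation}\label{grad}
\ip{\cK(S),A}=\tr A-\omega\,\gamma(S)+\ip{N(S),\Pi_K}+\ip{N(S),A-\Pi_K},
\end{equation}
where $\omega:=\tr A-\ones^TA\ones$. Lemma \ref{lem:pert}(iii) and \eqref{small} give $\omega=K(1+o(1))$.

We first estimate the last term of \eqref{grad}, uniformly over all symmetric $S$ in a bounded set. For $j\ne k$ we have $E_{kj}-\bar E_k=N(G)_{kj}-\overline{N(G)}_k$. Lemmas \ref{lem:pert}(iii) and \ref{lem:noise}(i) therefore give
\[
\ip{N(S),A-\Pi_K}=-\frac{2\hat\kappa}K\Big(\sum_{j\ne k}N(S)_{kj}N(G)_{kj}-(K-1)\sum_k\overline{N(S)}_k\,\overline{N(G)}_k\Big)+O_P\Big(\frac{\rho K}{\sqrt L}\Big).
\]
The error term is $o_P(\kappa K/L)$ by \eqref{small}. The estimates of lemma \ref{lem:noise} are uniform, so they apply to the random matrix $G$. Since $\gamma(G)\to0$, the first sum is $\frac{K^2}L(q^{-2}\ip{S,G}+o_P(1))$. For the second sum, split $G$ into $\Pi_qG\Pi_q\in\mathbb S_0$ and a remainder. The remainder tends to zero because $Gp\to0$. Lemma \ref{lem:noise}(iii) then gives $\sum_k\overline{N(G)}_k^{\,2}=o_P(K/L)$, and by Cauchy--Schwarz the second sum is $o_P(K/L)$. The whole expression is linear in $S$, so
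\[
\ip{N(S),A-\Pi_K}=-a\,\ip{S,G+R}\qquad\text{where}\quad a:=\frac{2\kappa K}{q^2L},
\]
for a symmetric matrix $R=o_P(1)$.

Next we insert \eqref{linear} into \eqref{grad} and complete a square. With $v=\sqrt{K/(qL)}\,\hat g$ and $\hat p=p+v/\omega$,
\[
-\omega\,p^TSp-2p^TSv=-\omega\,\hat p^TS\hat p+\frac1\omega v^TSv,\qquad\text{and}\qquad\frac{\|v\|^2}\omega=O_P(1/L)=o_P(a).
\]
After dividing by $a$, we find that $G$ maximizes over $\cS$ the inner product with
\[
\frac{q^{3/2}}2\sqrt{\frac L{K\kappa^2}}\,\diag\hat g+\frac q{\sqrt2}\sqrt{\frac L{K^2\kappa^2}}\,\hat X-G+o_P(1)-\frac\omega a\,\hat p\hat p^T.
\]
For $h$, the first term is $\sqrt{t_{K,L}}\,\hat\Xi$ and the second is $o_P(\sqrt{t_{K,L}})$. For $h^*$, the first term contributes a constant on $\cS$ and may be dropped, while the second is $\sqrt{t_{K,L}}\,\hat\Xi$.

Finally, divide by $1+\sqrt{t_{K,L}}$ and set $\Omega=\omega/\big(a(1+\sqrt{t_{K,L}})\big)$. The denominator is $O(\kappa K/L+\sqrt{K/L})=o(K)$, so $\Omega\to\infty$. Also $\Omega\|\hat p-p\|^2\le\|v\|^2/(\omega a)=o_P(1)$.
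\end{proof}

\subsection{Passing to the limit}\label{sub:pass}

The following lemma is deterministic. Its second part will give the statements about rank.

\begin{lemma}\label{lem:limit}
Suppose $G_n$ maximizes $\ip{S,C_n-\Omega_np_np_n^T}$ over $\cS$, with $C_n$ symmetric. Suppose also that $C_n\to C_\infty$, $\Omega_n\to\infty$, $\Omega_n\|p_n-p\|^2\to0$ and $G_n\to G_\infty\in\cS_0$. Then:
\begin{enumerate}
\item[\rm(i)] $G_\infty$ maximizes $\ip{S,C_\infty}$ over $\cS_0$.
\item[\rm(ii)] If $\rank G_n\ge r$ infinitely often, then there is a diagonal matrix $D$ such that $\Pi_q(D-C_\infty)\Pi_q$ is positive semidefinite and vanishes on an $r$-dimensional subspace of $\ones^\perp$. For $h$, the matrix $D$ is a multiple of $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S\in\cS_0$ we have $\Omega_np_n^TSp_n=\Omega_n(p_n-p)^TS(p_n-p)\to0$. Hence
\[
\ip{G_n,C_n}\ge\ip{G_n,C_n-\Omega_np_np_n^T}\ge\ip{S,C_n}-o(1),
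\]
which proves (i).

The set $\cS$ contains the positive definite matrix $I$, so semidefinite duality applies. It provides diagonal matrices $D_n$, which are multiples of $I$ in the case of $h$, such that
\[
Z_n:=D_n-C_n+\Omega_np_np_n^T\succeq0\qquad\text{and}\qquad Z_nG_n=0.
\]
Let $Q_n$ be the orthogonal projection onto $p_n^\perp$, so that $Q_n\to\Pi_q$. Then
\[
Q_n(D_n-C_n)Q_n\succeq0\qquad\text{and}\qquad\tr D_n=\ip{D_n,G_n}\le\ip{C_n,G_n}.
\]
We claim that $D_n$ is bounded. Otherwise, along a subsequence with $\|D_n\|_F\to\infty$, the matrices $D_n/\|D_n\|_F$ converge to a diagonal $D'\ne0$ with $\Pi_qD'\Pi_q\succeq0$ and $\tr D'\le0$. The trace of $\Pi_qD'\Pi_q$ is $(1-1/q)\tr D'$, so this matrix is zero. Testing it on $e_\alpha-e_{\alpha'}$ gives $D'_{\alpha\alpha}+D'_{\alpha'\alpha'}=0$ for all $\alpha\ne\alpha'$. Since $q\ge3$, this forces $D'=0$, a contradiction.

Pass to a subsequence along which $D_n\to D$ and along which $r$ orthonormal vectors in the range of $G_n$ converge. Each such vector $v_n\to v$ satisfies
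\[
(C_n-D_n)v_n=\Omega_n(p_n^Tv_n)\,p_n.
\]
The left side is bounded, so $p^Tv=0$. Applying $Q_n$ and taking the limit gives $\Pi_q(D-C_\infty)v=0$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:gauss}
Almost surely, $\Pi_q\diag(g)\Pi_q$ has simple eigenvalues on $\ones^\perp$. Its top eigenvector there can be chosen positive at the largest coordinate of $g$ and negative at all other coordinates. For both networks, $\Glim_\infty$ is almost surely unique.
\end{lemma}
\begin{proof}
The $g_\alpha$ are almost surely distinct. The equation $\sum_\alpha(g_\alpha-x)^{-1}=0$ then has a root in each of the $q-1$ gaps between them. For each root $x$, the vector $v_\alpha=(g_\alpha-x)^{-1}$ lies in $\ones^\perp$ and satisfies $\diag(g)v=xv+\ones$. So these roots are the $q-1$ eigenvalues. The largest lies between the two largest coordinates of $g$, which gives the signs.

For $h$, it follows that $\Glim_\infty=q\,vv^T/\|v\|^2$, where $v$ is the top eigenvector. For $h^*$, the maximizer is unique whenever the support function of $\cS_0$ is differentiable at $\Xi$. This convex function is differentiable almost everywhere on $\mathbb S_0$, and $\Xi$ has a density on $\mathbb S_0$.
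\end{proof}

\begin{proof}[Proof of the convergence in theorem \ref{thm:limit}]
Consider the random tuple formed by $\hat\Xi$, $G$, $C$, $1/\Omega$, $\sqrt\Omega\,(\hat p-p)$ and the indicator of the good event. Undefined entries are given fixed values off that event. The tuple is tight. So every subsequence has a further subsequence along which it converges in distribution. By Skorokhod's representation theorem, we may take this convergence to be almost sure.

The limit of $\hat\Xi$ has the law of $\Xi$ by lemma \ref{lem:clt}, and we call it $\Xi$. The limit $G_\infty$ of $G$ lies in $\cS_0$ by lemma \ref{lem:center}. By proposition \ref{prop:foc}, lemma \ref{lem:limit} applies almost surely, with
\begin{equation}\label{Cinf}
C_\infty=\frac{\sqrt t\,\Xi-G_\infty}{1+\sqrt t}\quad\text{if }t<\infty,\qquad\qquad C_\infty=\Xi\quad\text{if }t=\infty.
\end{equation}
If $t=\infty$, part (i) of that lemma gives $G_\infty=\Glim_\infty$. If $t<\infty$, it gives $\ip{S-G_\infty,\sqrt t\,\Xi-G_\infty}\le0$ for all $S\in\cS_0$. This inequality characterizes the closest point, so $G_\infty=\Glim_t$. The limit law does not depend on the subsequence, which concludes the proof.
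\end{proof}

\section{Proof of theorems \ref{thm:h} and \ref{thm:hstar}}\label{sec:over}

We continue with the almost sure convergence of subsection \ref{sub:pass}. Every subsequence of $t_{K,L}$ has a limit point in $[0,\infty]$, and $\Glim_0=\Geq$. So for the two equivalences it suffices to show that $\Glim_t\ne\Geq$ almost surely when $t>0$.

\begin{proof}[Proof of theorem \ref{thm:h}]
We have $\rank W=\rank G$. Let $\xi_1>\dots>\xi_{q-1}$ be the eigenvalues of $\Pi_q\Xi\Pi_q$ on $\ones^\perp$, and let $v_1,\dots,v_{q-1}$ be corresponding unit eigenvectors. Then $\Glim_\infty=qv_1v_1^T$. For finite $t$ we claim that
\begin{equation}\label{soft}
\Glim_t=\sum_i(\sqrt t\,\xi_i-\nu)_+\,v_iv_i^T,\qquad\text{where $\nu$ solves }\sum_i(\sqrt t\,\xi_i-\nu)_+=q.
\end{equation}
Indeed, subtracting this matrix from $\sqrt t\,\Pi_q\Xi\Pi_q$ leaves the eigenvalues $\min(\sqrt t\,\xi_i,\nu)$ on $\ones^\perp$. The matrix in \eqref{soft} is supported on the top eigenspace of this difference, so it satisfies the inequality that characterizes the closest point.

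For $t>0$, the nonzero eigenvalues of $\Glim_t$ are thus simple. The matrix $\Geq$ has a nonzero eigenvalue of multiplicity $q-1\ge2$, so $\Glim_t\ne\Geq$.

By lemma \ref{lem:limit}(ii), $\limsup\rank G$ is at most the multiplicity of the top eigenvalue of $\Pi_qC_\infty\Pi_q$ on $\ones^\perp$. By \eqref{Cinf}, this multiplicity is $1$ if $t=\infty$, and it is $|\{i:\sqrt t\,\xi_i\ge\nu\}|$ otherwise. An equality $\sqrt t\,\xi_i=\nu$ would imply $\sqrt t\sum_{j<i}(\xi_j-\xi_i)=q$. This has probability zero, because the left side is positively homogeneous of degree one in $g$, and $\|g\|$ has a density and is independent of $g/\|g\|$. So the multiplicity equals $\rank\Glim_t$ almost surely. Since rank is lower semicontinuous, $\rank G\to\rank\Glim_t$.

Statement i) now follows from the signs in lemma \ref{lem:gauss}, because $\hat g\to g$ and $G\to qv_1v_1^T$.

For ii), let $q=3$. Since $\sum_\alpha g_\alpha=0$, the matrix $\Pi_3\diag(g)\Pi_3$ has trace zero and squared norm $\sum_{\alpha,\alpha'}g_\alpha g_{\alpha'}(\Pi_3)_{\alpha\alpha'}^2=\|g\|^2/3$. Hence $\xi_2=-\xi_1$ and $\xi_1^2=\frac98\|g\|^2$. By \eqref{soft}, $\Glim_t$ has rank one exactly when $2\sqrt t\,\xi_1\ge3$, that is, when $\|g\|^2\ge2/t$. The variable $\|g\|^2$ is chi-square with two degrees of freedom, so this event has probability $e^{-1/t}$.
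\end{proof}

\begin{proof}[Proof of theorem \ref{thm:hstar}]
If $q=3$, then $\cS_0=\{\Geq\}$, since three unit vectors that sum to zero have inner products $-1/2$. Now let $q\ge4$, and let $\mathbb T\subset\mathbb S_0$ be the subspace of matrices with zero diagonal. Its dimension is at least $q(q-1)/2-q>0$, and it is orthogonal to $\Geq$. Since $\Geq$ is positive definite on $\ones^\perp$, we have $\Geq+S\in\cS_0$ for all small $S\in\mathbb T$. So for $t>0$, the equality $\Glim_t=\Geq$ forces $X\perp\mathbb T$, which has probability zero.

For i), suppose that $\rank G\ge r$ infinitely often. By lemma \ref{lem:limit}(ii), $\Xi=\Pi_qD\Pi_q-Z$, where $D$ is diagonal and $Z\in\mathbb S_0$ vanishes on an $r$-dimensional subspace of $\ones^\perp$. Such matrices $Z$ form an algebraic subset of $\mathbb S_0$ of codimension $r(r+1)/2$, while $D$ has $q$ parameters. If $r(r+1)/2>q$, then $\Xi$ lies in a semialgebraic subset of $\mathbb S_0$ of positive codimension. This has probability zero.

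For ii), let $\sigma_1=(1,1,-1,-1)$, $\sigma_2=(1,-1,1,-1)$ and $\sigma_3=(1,-1,-1,1)$. These vectors form an orthogonal basis of $\ones^\perp$. So each $S\in\cS_0$ can be written as $\sum_{i,j}b_{ij}\sigma_i\sigma_j^T$ with $(b_{ij})\succeq0$. The diagonal of this matrix is the vector
\[
(b_{11}+b_{22}+b_{33})\ones+2b_{23}\sigma_1+2b_{13}\sigma_2+2b_{12}\sigma_3.
\]
It equals $\ones$ exactly when $(b_{ij})$ is diagonal with trace one. So $\cS_0$ is the triangle with vertices $\sigma_i\sigma_i^T$. The unique maximizer $\Glim_\infty$ is a vertex. The three vertices are equally likely, because the law of $X$ is invariant under permutations of the concepts.

For iii), take $\sigma\in\{\pm1\}^q$ with zero sum, and first let $t<\infty$. Consider the event that $\sqrt t\,\sigma_\alpha\sigma_{\alpha'}\Xi_{\alpha\alpha'}>1$ for all $\alpha\ne\alpha'$. It describes an open subset of $\mathbb S_0$ that contains the large multiples of $\sigma\sigma^T$, so it has positive probability. On this event, every $S\in\cS_0$ satisfies
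\[
\ip{S-\sigma\sigma^T,\sqrt t\,\Xi-\sigma\sigma^T}=\sum_{\alpha\ne\alpha'}(\sigma_\alpha\sigma_{\alpha'}S_{\alpha\alpha'}-1)(\sqrt t\,\sigma_\alpha\sigma_{\alpha'}\Xi_{\alpha\alpha'}-1)\le0,
\]
because $|S_{\alpha\alpha'}|\le1$. Hence $\Glim_t=\sigma\sigma^T$. On the same event $\ip{S-\sigma\sigma^T,\Xi}\le0$, so $\Glim_\infty=\sigma\sigma^T$ as well.
\end{proof}

\section{Proof of corollary \ref{cor}}\label{sec:cor}

For i), use the competitor $P=\frac1K\ones\ones^T$ in \eqref{Psi}. By the law of large numbers, each concept makes up a fraction $1/q+o_P(1)$ of the entries of the latent variables. So, uniformly over $S\succeq0$,
\[
\ip{\cK(S),\Pi_K}\le\tr\cK(S)\le(1+o_P(1))\frac Kq\tr S.
\]
The right side of \eqref{redh} is therefore at least
\[
K\log K+\frac{\tr S}{2\lambda q}\Big(\lambda^2n_wK-(1+o_P(1))L\Big).
\]
The bracket is positive w.h.p., while $K\risk(0,0)=K\log K$. So every minimizer has $W=0$, and hence $U=0$.

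For ii), condition (a) holds by \eqref{defm}, and $e^m=1+K(1/\eps-1)$ gives $m=\frac12\log(KL)+O(1)$. Thus $\kappa\log K=O(\log^2L)$, and (b) holds. If $t<\infty$, then $\kappa\sim\log K$, so $t_{K,L}\to t$. If $t=\infty$, then $\kappa=O(\log L)$ and $L/(K\log^2L)\to\infty$, so $t_{K,L}\to\infty$.

For iii), equation \eqref{defm} reads $m(e^m+K-1)=dL/\lambda$. Since $L/(K\log K)\to\infty$, we must have $e^m/K\to\infty$. Hence $\eps(m)\to0$ and $m\sim\log L$, and both (a) and (b) hold. If $t=0$, then $t_{K,L}\to0$ because $\kappa\ge\frac12\log K-O(1)$. If $0<t<\infty$, then $\kappa\sim2\log K$, so $t_{K,L}\to t$. If $t=\infty$, then $L/(K^2\log^2L)\to\infty$, so $t_{K,L}\to\infty$. \qed

\end{document}
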